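# Longest noise-driven bursts of an isolated neuron with a fast membrane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long synaptic noise of arbitrary amplitude distribution can sustain firing in Cocco's autapse model, taken with an instantaneous membrane, no refractory period and Poisson release times. In this setting the self-consistency criterion for persistence is never sharp. In a band on the persistent side of the critical line, computed for the largest miniature, the mean burst size is bounded uniformly over all noises. We then consider an excitatory current that decays no faster than calcium, but too fast for noiseless persistence at any calcium influx. As the influx per spike $a$ tends to zero, no noise of given maximal amplitude yields more than $e^{S/a}$ spikes on average, up to a power of $a$, where $S$ is explicit. Miniatures of a single amplitude attain this bound on an explicit part of that regime, and at least half of the exponent on all of it.

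---

A neuron that excites itself is the smallest circuit able to keep a trace of a stimulus. Rate and spiking models of such an autapse can hold an active state [1,2], and in networks this state is favored when excitation is slow compared with negative feedback [3]. Noise gives it a finite lifetime [4]. Lifetimes have been estimated by large deviation methods, for spiking networks [5] and for single bistable neurons [6]. In these works the form of the noise is fixed in advance.

Isolated hippocampal neurons do fire bursts lasting seconds [7]. Cocco [8] explained them by a slow autaptic current, a calcium-dependent inhibition and random miniature currents. She located the persistent phase by a self-consistency equation for regular firing, and noted that its solution may be unreachable for special parameters. She also found that noise sustains bursts outside this phase, and ends them in two ways. Weak miniatures let the slow current fade, while strong ones cause early spikes and an excess of calcium.

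The present letter determines how far this mechanism can be pushed by changing the noise. Protecting the cell from one ending exposes it to the other, and we turn this conflict into bounds valid for every amplitude distribution. We first locate the boundary of persistence. We then bound the burst length and construct a noise that reaches the bound. Finally we compute the exponential order of the burst size for each bounded noise. The last two steps require the conditions on the time constants stated below. We know of no earlier optimization of the lifetime over the noise law.

Time is measured in units of the calcium decay time $t_{Ca}$, and currents in units of the peak slow current. The model of [8] is used in the following reduced form [9].

1. The slow current is reset to 1 at each spike and decays with time constant $r=t_D/t_{Ca}$.

2. The calcium-dependent current, called calcium for short, jumps by $a>0$ at each spike and decays at rate 1.

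3. Instantaneous miniatures arrive at Poisson times with independent amplitudes $\sigma$. A miniature fires the cell if $v+\sigma>v_{\rm th}$, where $v$ is the slow current minus calcium.

The firing hazard $h(v)$ is thus the release rate times $\Pr(\sigma>v_{\rm th}-v)$, and is infinite for $v>v_{\rm th}$. This is an escape-rate neuron [10]. We call *any* nondecreasing $h:\mathbb R\to[0,\infty]$ a noise. If calcium equals $c\ge0$ just after a spike, then a time $t$ later the drive is

$$v_c(t)=e^{-t/r}-c\,e^{-t}.\tag{1}$$

The next spike comes at the time $T$ at which $\int_0^T h(v_c(t))\,dt$ first exceeds an independent unit exponential variable. The new calcium level is $ce^{-T}+a$.

Fix a level $\theta\in(0,1)$ with $b=h(\theta)<\infty$. For bounded amplitudes, take $\theta$ to be the firing threshold in the presence of the largest miniature, so that $b=0$. Unbounded laws, such as the Poisson amplitudes of [8], have $b>0$. Put

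$$\kappa=r(1-\theta),\qquad t_0=r\ln(1/\theta).$$

A burst ends when an interval exceeds a fixed $L\ge t_0$. If $b=0$, this means that the cell never fires again. Let $N(c)$ be the mean number of spikes in a burst whose first spike leaves calcium $c$, and $B(c)$ the mean time from its first to its last spike. A burst triggered from rest has $c=a$.

The *all-or-none* noise of rate $\nu$ is $h=\nu\mathbf 1_{v>\theta}$. It describes equal miniatures when $v_{\rm th}\ge1$. The *noiseless* neuron has $\nu=\infty$.

We have $v_c(t)>\theta$ exactly when $c<W(t)$, where

$$W(t)=e^{t}\left(e^{-t/r}-\theta\right).\tag{2}$$

This function is positive and strictly log-concave on $[0,t_0)$. It increases up to a time $t_g$ and decreases afterwards, and $t_g=0$ if and only if $\kappa\le1$. Between spikes,

$$v'=(1-1/r)\,e^{-t/r}-v=e^{-t}W'(t)-(v-\theta).\tag{3}$$

After $t_g$, therefore, $v_c$ strictly decreases as long as it is at least $\theta$, and cannot return above $\theta$.

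Consider first the phase diagram. Regular firing with period $t$ requires $c=a/(1-e^{-t})$. The self-consistency equation of [8] reads $c=W(t)$, and has a solution if and only if

$$a\le a_c=\max_{t\ge0}\,(1-e^{-t})W(t).\tag{4}$$

The actual boundary is $a_g=(1-e^{-t_g})W(t_g)$. It is zero for $\kappa\le1$, and otherwise

$$a_g=\frac{\theta}{r-1}\left[\left(\frac{r-1}{r\theta}\right)^{r}-1\right].\tag{5}$$

The function maximized in (4) has positive derivative at $t_g$, so $a_g<a_c$ for all $r$ and $\theta$. For $a_g<a\le a_c$, the self-consistent solutions meet the threshold on the way down, and the cell would already have fired. When positive, $a_g$ marks a grazing bifurcation of the kind familiar in forced neurons [11]. No noise restores the lost solutions.

**Result 1.** *If $a<a_g$, the noiseless neuron fires forever from a suitable calcium level. If $a>a_g$, there is a constant $C=C(a,r,\theta,L)$ such that $N(c)\le e^{C(1+b)}$ for every noise and every $c$.*

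*Proof.* If $a<a_g$, some $t\in(0,t_g)$ solves $(1-e^{-t})W(t)=a$. Since $W$ increases up to $t_g$, the neuron started from $c=W(t)$ first fires at time $t$, and returns to $c$.

If $a>a_g$, choose $t_1\in(t_g,t_0)$ with $\Delta=a-(1-e^{-t_1})W(t_g)>0$. From $c\ge W(t_g)$ the hazard is at most $b$, so the burst ends with probability at least $e^{-bL}$. From $c<W(t_g)$, a spike by time $t_1$ raises $c$ by at least $\Delta$.

Let $\lambda=h(\max(v_c(t_1),\theta))$. If $\lambda>1+b$, then by (3) the hazard exceeds 1 throughout $[t_g,t_1]$. Otherwise it is at most $1+b$ after $t_1$. In either case, with probability at least

$$q=\min\left(1-e^{-(t_1-t_g)},\,e^{-(1+b)L}\right),$$

the burst ends or $c$ rises by at least $\Delta$. From any state the burst therefore ends within $n=\lceil W(t_g)/\Delta\rceil+1$ spikes with probability at least $q^n$. Hence $N\le nq^{-n}$. ∎

From now on $\kappa\le1$. Equation (4) still predicts persistence for small $a$, but the noiseless neuron fires $\lceil(1-\theta)/a\rceil$ spikes from rest and stops. Anything longer is due to noise. Let $\tau(c)$ be the time that $v_c$ spends above $\theta$. Thus $W(\tau(c))=c$ for $c\le1-\theta$, and $\tau=0$ beyond. Define [12]

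$$\Lambda(p)=\int_0^p\frac{e^q-1}{q}\,dq,\qquad J(u)=\sup_{p\ge0}\,[pu-\Lambda(p)],\qquad \xi=J'.\tag{6}$$

Then $\xi(u)=0$ for $u\le1$, and $\xi$ is the inverse of $\Lambda'$ on $[1,\infty]$. For all finite $u\ge0$ we have $1+u\xi=e^{\xi}$ and $u\le e^\xi$. The constant that governs the longest bursts is

$$S=\max_{p\ge0}\;p\,W(\Lambda(p)).\tag{7}$$

Let $p_*$ attain the maximum, and put

$$t_*=\Lambda(p_*),\quad c_*=W(t_*),\quad u_*=\Lambda'(p_*),\quad \eta_*=c_*/u_*.$$

Note that $0<p_*\le t_*<t_0$.

**Result 2.** *Let $r\ge1$ and $\kappa\le1$. For every noise, every $a>0$ and every $c$,*

$$B(c)\le\left[1+L+4e^{t_0/2}+\ln(1+1/a)\right]e^{t_0+bL}\;e^{S/a}.\tag{8}$$

*If $\kappa\le3/5$, the all-or-none noise of rate $\eta_*/a$ gives, for $a\le1$,*

$$N(a)\ge \frac{a}{C}\,e^{S/a},\qquad C=C(r,\theta).\tag{9}$$

*For every $\kappa\le1$, some all-or-none noise gives (9) with $S/2$ in place of $S$.*

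Size and duration are interchangeable here. Clearly $B\le LN$. If $b=0$, calcium stays below $1+a$ in a burst from rest, and balancing its influx against its decay gives $aN\le(1+a)(1+B)$. So for $r\ge1$ and $\kappa\le3/5$,

$$\ln\sup_{h:\,h(\theta)=0}N(a)=\frac Sa+O\!\left(\ln\frac1a\right)\qquad(a\to0),\tag{10}$$

and the same holds for $B$.

*Proof of (8).* Stationarity in (7) gives

$$c_*/|W'(t_*)|=p_*u_*=e^{p_*}-1=t_*+J(u_*).$$

The strictly log-concave function $W(t)[t+J(u_*)]$ is therefore stationary at $t_*$, where it equals $u_*S$. This proves

$$\frac{c}{u_*}\,[\tau(c)+J(u_*)]\le S\qquad(0\le c\le1-\theta),\tag{11}$$

with equality only at $c_*$.

The key step is to compare $h$ with a constant, at the point where its graph crosses a fixed line. Let $z$ be the supremum of the $x\in[0,1-\theta]$ with $h(1-x)\ge(x+a)/(au_*)$, or 0 if there are none. Put $\nu=(z+a)/(au_*)$. By monotonicity,

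$$h\ge\nu\ \text{ on }(1-z,1],\qquad h\le\nu\ \text{ on }(\theta,1-z).$$

Cut the burst into cycles, each starting at a spike. The first stage of a cycle lasts until $v\le1-z$, and may be empty. The second lasts until the next spike or the end of the burst, hence at most $L$.

In the first stage the hazard is at least $\nu$, so the spikes can be constructed to include a Poisson process of rate $\nu$. Calcium then dominates $aX$, where $X$ starts at 0, decays at rate 1 and jumps by 1 at the Poisson times. The stage is over by the time $X$ reaches $z/a$, and until then $X\le z/a+1=\nu u_*$. We use a martingale of Novikov's type [13], built from

$$\Psi(x)=\int_0^\infty\frac{e^{qx}-1}{q}\,e^{-\nu\Lambda(q)}\,dq .$$

Indeed,

$$\nu[\Psi(x+1)-\Psi(x)]-x\Psi'(x)=\int_0^\infty[\nu\Lambda'(q)-x]\,e^{qx-\nu\Lambda(q)}\,dq=1 .$$

By optional stopping of $\Psi(X_t)-t$, the first stage has mean length at most $\Psi(\nu u_*)$. Since $\Lambda''\ge1/2$,

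$$\begin{aligned}\Psi(\nu u_*)&\le e^{\nu J(u_*)}\int_0^\infty\min(\nu u_*,1/q)\,e^{-\nu(q-p_*)^2/4}\,dq\\&\le e^{\nu J(u_*)}\left[1+\ln(\nu u_*)+2\sqrt{\pi/\nu}\right],\end{aligned}$$

where the integral was split at $q=1$. Here $1\le\nu u_*\le1+1/a$, and $1/\nu\le u_*\le e^{t_0}$.

At time $s$ into the second stage, the last spike is at least $s$ old. As $r\ge1$, comparison in (3) gives $v\le v_z(s)<1-z$ for $s>0$. The hazard is thus at most $\nu$ until $s=\tau(z)$, and at most $b$ afterwards. Whatever the past, each cycle ends the burst with probability at least $e^{-\nu\tau(z)-bL}$. Therefore

$$B\le[L+\Psi(\nu u_*)]\,e^{\nu\tau(z)+bL}.$$

Finally, (11) gives

$$\nu[\tau(z)+J(u_*)]\le\frac Sa+\frac{t_0+J(u_*)}{u_*}=\frac Sa+p_*+\frac{t_0-t_*}{u_*}\le\frac Sa+t_0 ,$$

and (8) follows. ∎

*Proof of the lower bounds.* This part holds for all $r>0$. Take the all-or-none noise of rate $\eta/a$, and set

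$$\Phi_0(\eta)=\min_{0\le c\le1-\theta}\eta\,[\tau(c)+J(c/\eta)].\tag{12}$$

The spikes follow a Poisson process until an interval exceeds $\tau(c)$. Continue this process forever. Calcium after its $n$th point is stochastically below $a+Y$, where $Y=a\sum_ie^{-s_i}$ and the $s_i>0$ are Poisson points of rate $\eta/a$. Campbell's formula gives $\mathbb E\,e^{qY/a}=e^{\eta\Lambda(q)/a}$, so

$$\Pr(Y\ge y)\le e^{-\eta J(y/\eta)/a}.$$

The function $U_0(y)=\eta J(\min(y,1-\theta)/\eta)$ and its slope are both at most $\bar p=\xi(1/\eta)$. The tail bound gives $\Pr(U_0(Y)>as)\le e^{-s}$, hence $\mathbb E\,e^{U_0(Y)/a}\le1+\bar p/a$. For each $n$, the probability that the burst has exactly $n$ spikes is then at most

$$\mathbb E\,e^{-\eta\tau(a+Y)/a}\le e^{\bar p}(1+\bar p/a)\,e^{-\Phi_0(\eta)/a}.$$

A positive integer variable that takes no value with probability above $\beta$ has mean at least $1/(2\beta)$. This proves (9) with $\Phi_0(\eta)$ in place of $S$.

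To obtain $S/2$, choose $\eta$ with $J(c_*/\eta)=t_*$. For each $c$, one of the two terms in the bracket of (12) is at least $t_*$. Hence, by (6),

$$2\Phi_0(\eta)\ge2\eta t_*=\eta[\Lambda(p_*)+J(c_*/\eta)]\ge p_*c_*=S.$$

It remains to show that $\Phi_0(\eta_*)=S$ when $\kappa\le3/5$. Writing $c=W(t)$, we must minimize $j(t)=\eta_*[t+J(W/\eta_*)]$ on $[0,t_0]$, and we know that $j(t_*)=S$. The derivative $j'=\eta_*-|W'|\,\xi(W/\eta_*)$ has the sign of $\eta_*-m(t)$, where

$$m(t)=|W'|\ln\left(1+\frac{W}{|W'|}\right)=\frac{e^{(1-1/r)t}}{r}\;y\ln\frac1y,\qquad y=r\theta e^{t/r}-r+1 .$$

Here $1/y=1+W/|W'|$, and $y$ increases from $y_0=1-\kappa\ge2/5$ to 1. At $t_*$ we have $y=y_*=e^{-p_*}$ and $m=\eta_*$. It suffices that $m\ge\eta_*$ before $t_*$ and $m\le\eta_*$ after it.

For $r\le1$ this holds because $y>1/e$, so that $m$ decreases. For $r>1$, the derivative $y'=(y+r-1)/r$ is at least $y$ and at least $1-1/r$. The first bound gives $e^{-p_*}\ge y_0e^{t_*}\ge y_0e^{p_*}$, that is, $y_*\ge\sqrt{y_0}$. The second shows that $m/\psi(y)$ is nonincreasing, where $\psi(y)=e^y\,y\ln(1/y)$.

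With $w=\sqrt{y_0}$ we have $\psi(y_0)/\psi(w)=2w\,e^{w^2-w}$. This increases with $w$, and exceeds 1 at $w=\sqrt{2/5}$, where $\ln 2w>0.234>w-w^2$. Since $\psi$ is log-concave and $\psi(y_0)\ge\psi(w)$, we get $\psi\ge\psi(y_*)$ on $[y_0,y_*]$ and $\psi\le\psi(y_*)$ on $[y_*,1]$. The required inequalities for $m$ follow. ∎

To see what is lost with other noises, write $h=H/a$, with $H$ nondecreasing and $H(\theta)=0$. Each of the two endings described in [8] has a cost:

$$U(c)=\int_0^c\xi\!\left(\frac{x}{H(1-x)}\right)dx,\qquad K(c)=\int_0^\infty H(v_c(t))\,dt .\tag{13}$$

Here $U$ is the quasi-potential for raising calcium to $c$, and $K$ is the cost of then missing the next spike. Increasing $H$ raises $K$ but lowers $U$. Put

$$\Phi(H)=\inf_{0\le c\le1-\theta}\,[U(c)+K(c)].$$

**Result 3.** *Let $\kappa\le1$, with any $r>0$, and let $a\to0$. For each $H$ as above, $a\ln N(a)\to\Phi(H)$. Moreover,*

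$$a\ln\sup_{h:\,h(\theta)=0}N(a)\;\longrightarrow\;\sup_H\Phi(H)\in[S/2,\,S].$$

*If $\kappa\le3/5$, the supremum is $S$, and $H$ attains it if and only if $H=\eta_*$ on $(\theta,1-\eta_*)$.*

At the optimum, calcium fluctuates around $\eta_*$. The last statement thus says that all miniatures more than large enough to fire the cell at this level must have the maximal amplitude. A fixed spread among them shortens the burst by a factor exponential in $1/a$.

*Proof.* We start with the variational problem. Let $z=\sup\{x\ge0:H(1-x)\ge x/u_*\}$ and $\eta=z/u_*$. Then $z\le1-\theta$, with $H\ge\eta$ above $1-z$ and $H\le\eta$ below it. Thus $U(z)\le\eta J(u_*)$ and $K(z)\le\eta\tau(z)$, and (11) gives $\Phi(H)\le S$.

Equality forces $z=c_*$ and equality in both integrals. Then $H=\eta_*$ almost everywhere on $(\theta,1-\eta_*)$, and everywhere there by monotonicity. Conversely, such an $H$ has $\Phi(H)\ge\Phi_0(\eta_*)$. Also $\Phi(\eta\mathbf 1_{v>\theta})=\Phi_0(\eta)$. With the bounds on $\Phi_0$ above, this proves the statements about $\sup\Phi$.

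For the limits we use drift arguments of Foster–Lyapunov type [14]. Let $P$ be the sub-Markov kernel between successive calcium values. Then $N=\sum_{n\ge0}P^n1$, and the probability of ending from $x$ is $k(x)=e^{-K(x)/a}$. By (3), the hazard is nonincreasing between spikes.

Suppose that $1\le f\le F$, and that every $x$ satisfies $Pf(x)\ge f(x)+\delta$ or $k(x)\ge k_0$, where $\delta>0$ and $0<k_0\le1$. Then $g=(F+\delta)/k_0-f$ is nonnegative and $g-Pg\ge\delta$. Summing gives

$$N\le\frac{F+\delta}{\delta k_0}.\tag{14}$$

For the upper bound, fix $\epsilon\in(0,1)$ and $c\in[0,1-\theta]$ with $U(c)+K(c)<\infty$. Choose $R\ge1$ so that

$$1+\delta:=(1-e^{-\epsilon R})\,e^{\epsilon}/(1+\epsilon)>1.$$

Define

$$\lambda(x)=H(v_x(Ra)),\qquad \varphi(x)=\epsilon+\xi\!\left(\frac{x}{\max(\epsilon,\lambda(x))}\right),$$

and take $f(x)=\exp\left(a^{-1}\int_0^{\min(x,c+a)}\varphi\right)$. We have $v_x(Ra)\ge1-x-Ra/r$, and $\varphi\le1+\xi(2/\epsilon)$ on $[0,2]$. Hence, for $a\le1$,

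$$a\ln F\le U(c)+\epsilon+C_\epsilon a,$$

with $C_\epsilon$ independent of $H$ and $c$.

States $x\ge c$ have $k(x)\ge e^{-K(c)/a}$. Let $x<c$ and $p=\varphi(x)$. Since $\varphi$ is nondecreasing, a spike at time $T$ multiplies $f$ by at least $e^{p(1-xT/a)}$. There are three cases.

(i) If $\lambda=\lambda(x)\ge\epsilon$, the hazard is at least $\lambda/a$ until time $Ra$, so

$$\frac{Pf}{f}\ge\int_0^R\lambda e^{-\lambda s+p(1-xs)}\,ds\ge\frac{(1-e^{-\epsilon R})\,e^p}{1+px/\lambda}\ge1+\delta .$$

The last step uses $1+pu\le(1+\epsilon)e^{\xi(u)}$ at $u=x/\lambda$. If $\lambda=\infty$, then $T=0$ and the conclusion is immediate.

(ii) If the hazard integrated over $[0,a/2]$ is at least $\epsilon R$, then $Pf/f\ge(1-e^{-\epsilon R})e^{\epsilon/2}\ge1+\delta$.

(iii) Otherwise the integrated hazard is at most $2\epsilon R^2$ on $[0,Ra]$, and at most $\epsilon t_0/a$ afterwards. So $k(x)\ge e^{-2\epsilon R^2-\epsilon t_0/a}$.

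Applying (14) and optimizing over $c$, we obtain, uniformly in $H$,

$$a\ln N\le\Phi(H)+\epsilon(1+t_0)+C_\epsilon a .\tag{15}$$

For the lower bound, fix $H$. Let $p_H(x)=\xi(x/H(1-x))$ for $x>0$, and $p_H=0$ otherwise. Now take

$$\varphi(x)=\left[\frac1\epsilon\int_{x-\epsilon}^x\min(p_H,1/\epsilon)-\epsilon\right]_+,\qquad G(x)=\int_0^x\varphi,\qquad f=e^{G/a}.$$

The function $\varphi$ is Lipschitz, nondecreasing and at most $1/\epsilon$. It tends to $p_H$ almost everywhere as $\epsilon\to0$. The set $A=\{x\le1:\varphi(x)\ge\epsilon\}$ is compact and avoids 0.

For $x\in A$ and $p=\varphi(x)$ we have $p+\epsilon\le p_H(x)$. The hazard is thus at most $\mu/a$, with $\mu=x/\Lambda'(p+\epsilon)$. Therefore

$$\frac{Pf}{f}\le\int_0^\infty\mu e^{-\mu s}\,e^{[G(xe^{-as}+a)-G(x)]/a}\,ds\;\xrightarrow[a\to0]{}\;\frac{1+p\Lambda'(p)}{1+p\Lambda'(p+\epsilon)}<1 .$$

The convergence is uniform on $A$. Indeed $\mu$ lies between positive constants, while the second exponent is at most $1/\epsilon$ and tends to $p(1-xs)$ uniformly for bounded $s$.

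For $x\le1$ outside $A$ we have $Pf\le f(x+a)\le e^{\epsilon/a+1/\epsilon}$, and for $x>1$ we have $Pf=0$. So for some $\delta'>0$ and all small $a$,

$$Pf\le(1-\delta')f+e^{\epsilon/a+1/\epsilon}.$$

Since $f(a)\le e^{1/\epsilon}$, iteration gives $P^nf(a)\le C'e^{\epsilon/a}$, with $C'$ independent of $n$ and $a$.

Let $M_\epsilon$ be the infimum of $G+K$ on $[0,1-\theta]$. Then $k\le e^{-M_\epsilon/a}f$ everywhere, so each burst size has probability $P^nk(a)\le C'e^{(\epsilon-M_\epsilon)/a}$. As before, $\liminf a\ln N(a)\ge M_\epsilon-\epsilon$.

Finally let $\epsilon\to0$ along a sequence for which near-minimizers $x_\epsilon$ converge to some $x$. Fatou's lemma gives $\liminf G(x_\epsilon)\ge U(x)$. It also gives $\liminf K(x_\epsilon)\ge K(x)$, because $H$ is continuous at $v_x(t)$ for all but countably many $t<\tau(x)$. Hence $\liminf a\ln N(a)\ge\Phi(H)$. Together with the uniform bound (15), this proves both limits. ∎

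In conclusion, for a fast membrane the critical influx $a_c$ of [8] is not the boundary of persistence, but it keeps a meaning as an activation barrier. The inequalities $p\le\Lambda(p)\le-\ln(1-p)$, the second for $p<1$, give $1-e^{-t}\le\Lambda^{-1}(t)\le t\le(1+t)(1-e^{-t})$. Comparing (4) with (7),

$$a_c\le S\le(1+t_0)\,a_c .$$

For example, $r=1$ and $\theta=1/2$ give $a_g=0$, $a_c\simeq0.086$ and $S\simeq0.094$. Where the criterion predicts endless firing, the best noise then yields about $\exp(1.09\,a_c/a)$ spikes, up to a power of $a$.

These are limits on the mechanism and not fits to recordings [15]. They leave open the borderline $a=a_g$, the optimal noise for $3/5<\kappa\le1$, and the effect of a membrane time comparable to the interspike interval.

---

[1] H. S. Seung, D. D. Lee, B. Y. Reis and D. W. Tank, J. Comput. Neurosci. **9**, 171 (2000).

[2] D. Depannemaecker, A. d'Hollande, J. Wu and M. J. Rozenberg, arXiv:2505.15453.

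[3] X.-J. Wang, J. Neurosci. **19**, 9587 (1999).

[4] B. S. Gutkin, J. Jost and H. C. Tuckwell, arXiv:0707.4418.

[5] E. Löcherbach and P. Monmarché, arXiv:2004.13353. These authors also bound a lifetime by comparison with a one-dimensional jump process.

[6] M. E. Yamakou, T. Krüger and H. Schulz-Baldes, arXiv:2608.03454.

[7] C. Wyart *et al.*, J. Neurophysiol. **93**, 3370 (2005).

[8] S. Cocco, *Role of calcium and noise in the persistent activity of an isolated neuron*, arXiv:q-bio/0406010.

[9] If the potential follows the currents instantaneously, it exceeds the threshold $V_{\rm th}$ exactly when the total inward current evaluated at $V_{\rm th}$ is positive. In the notation of [8], this gives $a=g_{AHP}Ca^{sp}(V_{\rm th}-V_K)/(k_dI_D^0)$ and $v_{\rm th}=g_l(V_{\rm th}-V_l)/I_D^0$. We neglect the synaptic delay, the duration of a miniature and the refractory period. Poisson release times replace the lattice that [8] adopts for tractability.

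[10] H. E. Plesser and W. Gerstner, Neural Comput. **12**, 367 (2000).

[11] A. Granados and G. Huguet, arXiv:1610.02930.

[12] $\Lambda$ is the cumulant function of the Dickman law, and $\xi$ is its classical saddle point. See A. Hildebrand and G. Tenenbaum, J. Théor. Nombres Bordeaux **5**, 411 (1993).

[13] A. Novikov, *Martingales and first-passage times for Ornstein–Uhlenbeck processes with a jump component*, Theory Probab. Appl. **48**, no. 2 (2003).

[14] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability* (Springer, 1993).

[15] Reading $I_D^0$ as $2\,\mu$A/cm², the cells of [8] have $a\simeq0.1$, $0.27$ and $1.3$, too large for the exponential in (10) to dominate its prefactor. The regular firing found there for the youngest cells, which have $r<1$, must rely on features dropped in [9], and our results do not contradict it. In particular, a refractory period $t_r$ permits endless firing at rate $1/t_r$ once $a<(1-e^{-t_r})W(t_r)$, so the small-$a$ statements presuppose $t_r\ll a$.
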